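\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sph}{\mathbf{S}^{d-1}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\Lor}{\mathfrak{L}}
\newcommand{\W}{\mathrm{W}_1}
\newcommand{\Var}{\operatorname{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{application}[equation]{Application}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{counterex}[equation]{Counter-example}

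\title{Moduli of continuity of the inverse Lorenz map with respect to the Wasserstein $\W$ metric, for one or several resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melot proved that a distribution of wealth depends continuously, for the metric $\W$, on its mean and its Lorenz curve. This article quantifies that continuity. We study the largest $\W$ distance $\omega_\mu(\eps)$ between $\mu$ and a distribution with the same mean whose Lorenz curve is uniformly within $\eps$ of that of $\mu$.

The first part (sections~\ref{s:quant}--\ref{s:sqrt}) deals with one resource, of mean $1$. For every $\mu$ and every $\eps\in(0,1]$, $\omega_\mu(\eps)$ lies between $\frac12$ and $4$ times $\min_n(e_n(\mu)+n\eps)$, where $e_n(\mu)$ is the $n$-point quantization error (theorem~\ref{t:quant}). Under a tail condition implied by any moment of order greater than $1$, $\omega_\mu(\eps)/\sqrt\eps$ converges to $\int\sqrt f$, where $f$ is the density of the absolutely continuous part of $\mu$ (theorem~\ref{t:sqrt}).

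The second part (sections~\ref{s:tails}--\ref{s:log}) deals with $d$ resources. Lorenz curves become lift zonoids, compared section by section. For every integrable bound on the tail, we find the worst modulus up to constants depending only on $d$ (theorem~\ref{t:tails}). Under a tail condition of the same kind as above, $\omega_\mu(\eps)$ has exact order $\eps^{2/(d+3)}$ if and only if $\mu$ is not singular (theorem~\ref{t:singular}). Under a moment $|x|\log^\beta|x|$, the optimal rate changes at $\beta=2/(d+1)$ (theorem~\ref{t:log}). For one resource with bounded Theil index, it is $\sqrt{\eps\log(1/\eps)}$.
\end{abstract}

\paragraph{Introduction.} A Lorenz curve is only ever known up to some error. We ask how much this error leaves undetermined about the underlying distribution.

Let $\M^d$ be the set of probability measures on $\R_+^d$ whose mean $m_\mu$ has finite, positive coordinates. Let $\M=\M^1$, and let $\M_1\subset\M$ consist of the measures of mean $1$. For $\mu\in\M$, we write $F_\mu$ for the c.d.f., $Q_\mu$ for the quantile function and $L_\mu(p)=m_\mu^{-1}\int_0^pQ_\mu$ for the Lorenz function. The set $\Lor$ consists of the continuous convex functions $[0,1]\to[0,1]$ that fix $0$ and $1$. The main theorem of \cite[section~5.4]{Mel24} says that
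\[ \Phi:(\M,\W)\longrightarrow(\Lor,\|\cdot\|_\infty)\times\R_+^*,\qquad \mu\longmapsto(L_\mu,m_\mu) \]
is a homeomorphism. It gives no rate. Using only the bijectivity of $\Phi$ \cite[section~2.2]{Mel24}, we determine the modulus of continuity of $\Phi^{-1}$ at every point, up to absolute constants. We then pass to several resources. Some H\"older upper bounds are already known for measures of bounded support. They are recalled at the start of sections~\ref{s:sqrt} and~\ref{s:tails}, and appendix~\ref{a:earlier} gives further context.

We use the Kantorovich--Rubinstein formula $\W(\mu,\nu)=\sup\int\varphi\dd(\mu-\nu)$, where $\varphi$ ranges over the functions that are $1$-Lipschitz for the Euclidean norm $|\cdot|$. On the line, $\W(\mu,\nu)=\|Q_\mu-Q_\nu\|_1=\|F_\mu-F_\nu\|_1$ (see \cite{Vil03}). Hence $\W(\mu,\nu)=\Var(L_\mu-L_\nu)$ on $\M_1$, where $\Var$ is the total variation of a function. The Lebesgue measure is $\Leb$, the length of an interval $I$ is $|I|$, and $A\asymp B$ means that $A/B$ stays between two positive constants. Tails are measured by
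\[ a_k(\mu):=2^k\,\mu(|x|>2^k)\quad(k\in\Z),\qquad\text{which satisfy}\quad\sum_k a_k(\mu)\le2\int|x|\dd\mu. \]

\part{One resource: the modulus at every distribution}

\section{The modulus is equivalent to a quantization cost}\label{s:quant}

\subsection{Definitions and elementary properties}

\begin{definition}\label{d:omega}
Let $\mu\in\M_1$ and $\eps\ge0$. The \emph{inverse Lorenz modulus} of $\mu$ is
\[ \omega_\mu(\eps):=\sup\{\W(\mu,\nu):\nu\in\M_1,\ \|L_\mu-L_\nu\|_\infty\le\eps\}. \]
\end{definition}

\paragraph{Other means.} Fixing the mean loses nothing. Let $\mu,\nu\in\M$, and let $\bar\mu,\bar\nu$ be their rescalings of mean $1$. The quantile formula gives $|\W(\mu,\nu)-m_\mu\W(\bar\mu,\bar\nu)|\le|m_\mu-m_\nu|\le\W(\mu,\nu)$. Hence
\begin{equation}\label{e:means}
\frac{m_\mu}{2}\|L_\mu-L_\nu\|_\infty\le\W(\mu,\nu)\le|m_\mu-m_\nu|+m_\mu\,\omega_{\bar\mu}\bigl(\|L_\mu-L_\nu\|_\infty\bigr).
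\end{equation}

\paragraph{Quantization.} Let $e_n(\mu)$ be the infimum of $\W(\mu,\rho)$ over the probability measures $\rho$ carried by at most $n$ points of $\R_+$. This is the quantization error of order $1$ \cite{GL00}, and it tends to $0$. For $\eps>0$, we set
\[ \Gamma_\mu(\eps):=\min_{n\ge1}\bigl(e_n(\mu)+n\eps\bigr). \]
It is the cost of summarizing $\mu$ by income brackets when each bracket is charged $\eps$.

\subsection{Two-sided estimate}

\begin{theorem}\label{t:quant}
For all $\mu\in\M_1$ and $\eps\in(0,1]$,
\[ \tfrac12\,\Gamma_\mu(\eps)\le\omega_\mu(\eps)\le\min_{n\ge1}\bigl(2e_n(\mu)+(4n-2)\eps\bigr)\le4\,\Gamma_\mu(\eps). \]
\end{theorem}

As $\Gamma_\mu(0^+)=0$, this theorem and \eqref{e:means} contain the fact that $\Phi$ is a homeomorphism.

We need one lemma. The \emph{gap} of a convex function on a segment is the largest vertical distance between the function and its chord over that segment.

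\begin{lemma}\label{l:chords}
Let $P$ be continuous and convex on $[a,b]$, and let $\eta>0$. There is a subdivision of $[a,b]$ into some number $n$ of cells, each of gap at most $\eta$, such that the piecewise affine interpolant $\tilde P$ of $P$ satisfies
\[ 0\le\tilde P-P\le\eta,\qquad\Var(\tilde P-P)\ge2(n-1)\eta. \]
\end{lemma}

\begin{proof}
The gap is continuous in the endpoints and nondecreasing for inclusion. By uniform continuity, it is less than $\eta$ on all segments shorter than a fixed length. Starting from $a$, cut off cells of gap exactly $\eta$ until the remaining segment has gap at most $\eta$. This takes finitely many steps. On each cell but the last, $\tilde P-P$ vanishes at both ends and reaches $\eta$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:quant}] The last inequality is clear. We prove the two others.

\paragraph{Upper bound.} Let $\nu\in\M_1$ with $\|L_\mu-L_\nu\|_\infty\le\eps$, and let $\rho$ be carried by at most $n$ points. Then $[0,1]$ splits into at most $n$ intervals, inside each of which $Q_\rho$ is constant. Let $[a,b]$ be one of them and $c$ the constant. Since $Q_\nu$ is nondecreasing,
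\[ \int_a^b|Q_\nu-c|=\max_{p\in[a,b]}\bigl(L_\nu(a)+L_\nu(b)-2L_\nu(p)+c\,(2p-a-b)\bigr). \]
The same formula holds for $\mu$, and the two right-hand sides differ by at most $4\eps$. We sum over the intervals, and save $2\eps$ because $L_\mu=L_\nu$ at $0$ and $1$. This gives $\W(\nu,\rho)\le\W(\mu,\rho)+(4n-2)\eps$. Thus $\W(\mu,\nu)\le2\W(\mu,\rho)+(4n-2)\eps$, and we take the infimum over $\rho$.

\paragraph{Lower bound.} Apply lemma~\ref{l:chords} to $L_\mu$ with $\eta=\eps$. The interpolant belongs to $\Lor$, so it is the Lorenz function of some $\nu\in\M_1$, carried by at most $n$ points. Hence
\[ \omega_\mu(\eps)\ge\W(\mu,\nu)\ge\max\bigl(e_n(\mu),\,2(n-1)\eps\bigr). \]
Next, let $\ell_N(p)=(1-N(1-p))_+$ for $N\ge1$. The function $(1-\eps)L_\mu+\eps\ell_N$ belongs to $\Lor$ and is within $\eps$ of $L_\mu$. Therefore $\omega_\mu(\eps)\ge\eps\Var(L_\mu-\ell_N)\ge2\eps L_\mu(1-1/N)$, and $N\to\infty$ gives $\omega_\mu(\eps)\ge2\eps$. Whether $n=1$ or $n\ge2$, both $e_n(\mu)$ and $n\eps$ are thus at most $\omega_\mu(\eps)$.
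\end{proof}

\subsection{Some direct applications}

\begin{application}[H\"older exponents]
Let $\mu\in\M_1$ and $\alpha\in(0,1)$. As $\eps\to0$:
\begin{enumerate}
\item $\omega_\mu(\eps)=O(\eps^\alpha)$ if and only if $e_n(\mu)=O(n^{-\alpha/(1-\alpha)})$.
\item $\omega_\mu(\eps)=O(\eps)$ if and only if $\mu$ has finite support.
\item If the support of $\mu$ consists of $n$ positive points, then $\omega_\mu(\eps)=(4n-2)\eps$ for small $\eps$. In particular, the constant $4$ in theorem~\ref{t:quant} is optimal.
\end{enumerate}
\end{application}

\begin{proof}
Suppose $\Gamma_\mu(\eps)\le C\eps^\alpha$ for small $\eps$, where we also allow $\alpha=1$. The minimizing $n$ is at most $C\eps^{\alpha-1}$, so $e_N(\mu)\le C\eps^\alpha$ whenever $N\ge C\eps^{\alpha-1}$. If $\alpha<1$, choosing $\eps$ with $C\eps^{\alpha-1}=N$ gives the decay in point~1. If $\alpha=1$, we get $e_N(\mu)=0$ for a fixed $N$, so the support is finite. For the converses, take $n=\lceil\eps^{\alpha-1}\rceil$, or take $n$ equal to the size of the support.

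For point~3, the upper bound is in the theorem. The graph of $L_\mu$ has $n$ affine pieces. Let $g$ interpolate affinely the values $0$ at $0$ and $1$, $\eps$ at the $n-1$ corners, and $-\eps$ at the midpoints of the pieces. For small $\eps$, $L_\mu+g$ is convex and increasing, so it lies in $\Lor$. Finally $\Var(g)=(4n-2)\eps$.
\end{proof}

\paragraph{A fractal example.} Let $\mu$ be the middle-thirds Cantor measure on $[0,2]$. Its $2^j$ intervals of level $j$ have radius $3^{-j}$ and disjoint open $3^{-j}$-neighbourhoods. So $e_{2^j}(\mu)\le3^{-j}$ and $e_{2^{j-1}}(\mu)\ge3^{-j}/2$. Theorem~\ref{t:quant} gives $\omega_\mu(\eps)\asymp\eps^{\log3/\log6}$.

\section{The exact square-root law}\label{s:sqrt}

For Lipschitz convex functions on a segment, the distance between derivatives is known to be controlled by the square root of the uniform distance; see \cite{CCM10} and the refinement in \cite{DM21}. This yields $\W(\mu,\nu)=O(\|L_\mu-L_\nu\|_\infty^{1/2})$ when $\mu,\nu\in\M_1$ are both carried by a fixed segment. Here we find the exact asymptotic constant at $\mu$, and neither support has to be bounded.

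\begin{theorem}\label{t:sqrt}
Let $\mu\in\M_1$, with Lebesgue decomposition $\mu=f\Leb+\mu_{\mathrm s}$.
\begin{enumerate}
\item We always have $\liminf_{\eps\to0}\omega_\mu(\eps)/\sqrt\eps\ge\int_0^\infty\sqrt f$.
\item If $\sum_{k\in\Z}\sqrt{a_k(\mu)}<\infty$, then
\[ \frac{\omega_\mu(\eps)}{\sqrt\eps}\xrightarrow[\eps\to0]{}\int_0^\infty\sqrt{f(x)}\dd x<\infty. \]
\end{enumerate}
\end{theorem}

By Markov's inequality, any finite moment of order greater than $1$ implies the hypothesis of point~2.

\subsection{Preliminary computations}

The first lemma is the classical Legendre duality between integrated quantile functions and integrated c.d.f.'s.

\begin{lemma}\label{l:dual}
For an integrable real random variable $X$, let $K_X(p)=\int_0^pQ_X$ for $p\in[0,1]$ and $P_X(t)=\Exp[(t-X)_+]=\int_{-\infty}^tF_X$ for $t\in\R$. Then $\|K_X-K_Y\|_\infty=\|P_X-P_Y\|_\infty$.
\end{lemma}

\begin{proof}
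We have $tp-K_X(p)=\int_0^p(t-Q_X)\le P_X(t)$. Equality holds if $p=F_X(t)$, and also if $0<p<1$ and $t=Q_X(p)$. Hence $P_X(t)=\sup_p(tp-K_X(p))$, and $K_X(p)=\sup_t(tp-P_X(t))$ for $0<p<1$. Neither operation increases uniform distances, and $K_X,K_Y$ are continuous.
\end{proof}

We write $P_\mu$ for $P_X$ when $X\sim\mu$. On $\M_1$, the lemma reads $\|L_\mu-L_\nu\|_\infty=\|P_\mu-P_\nu\|_\infty$.

\begin{lemma}\label{l:local}
Let $\mu,\nu\in\M_1$ with $\|L_\mu-L_\nu\|_\infty\le\eps$. Let $I$ be a bounded open interval on which $\mu\le c\Leb+\rho$, where $c\ge0$ and $\rho$ is a finite nonnegative measure. Then
\[ \int_I|F_\mu-F_\nu|\le|I|\sqrt{c\eps}+2\sqrt{\eps\,|I|\,\rho(I)}+4\eps. \]
\end{lemma}

\begin{proof}
Let $g=P_\nu-P_\mu$, so that $|g|\le\eps$. The integral is the total variation of $g$ on $\bar I$. We must therefore bound $\sum_i|g(t_i)-g(t_{i-1})|$ for any subdivision $t_0<\dots<t_N$ of $\bar I$, and we may assume this sum is nonzero.

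By deleting interior points, which can be done without changing the sum, we make the increments nonzero and alternating in sign. Call an interior point $t_i$ a \emph{peak} if $g(t_i)>g(t_{i\pm1})$. Move each peak to a point where $g$ is maximal on $[t_{i-1},t_{i+1}]$. The sum does not decrease, and every peak $t$ is now a local maximum of $g$. Its one-sided derivatives give $F_\nu(t^-)\ge F_\mu(t^-)$ and $F_\nu(t)\le F_\mu(t)$. As $F_\nu$ is nondecreasing,
\[ (F_\nu-F_\mu)(x)\ge-\mu([t,x])\quad\text{for }x>t,\qquad(F_\nu-F_\mu)(x)\le\mu([x,t])\quad\text{for }x<t. \]

Every closed cell $J$, other than the first and the last, lies in $I$ and has a peak at one end. By integration, the absolute increment of $g$ over $J$ is at most
\[ \min\Bigl(2\eps,\ \frac{c|J|^2}{2}+|J|\rho(J)\Bigr)\le|J|\sqrt{c\eps}+\sqrt{2\eps|J|\rho(J)}, \]
where we used $\min(A,B+C)\le\sqrt{AB}+\sqrt{AC}$. We sum these bounds by Cauchy--Schwarz, with $\sum_J\rho(J)\le2\rho(I)$. The first and last cells add at most $4\eps$.
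\end{proof}

\subsection{Proof of the square-root law}

\begin{proof}[Proof of point 1 of theorem~\ref{t:sqrt}]
We may assume that $\mu$ is not a Dirac mass. Fix a segment $[a,b]$ in the interior of the convex hull of its support. By monotone convergence, it suffices to bound the lower limit from below by $\int_a^b\sqrt f$.

\paragraph{Building $\nu$.} Apply lemma~\ref{l:chords} to $P_\mu$ on $[a,b]$ with $\eta=2\eps$, and let $n_\eps$ be the number of cells. Extended by $P_\mu$ outside $[a,b]$, the interpolant $\tilde P$ is convex on $\R$. Set
\[ P(t):=\max\bigl(\tilde P(t)-\eps,\ (t-1)_+\bigr). \]
The function $P_\mu(t)-(t-1)_+$ is nonnegative, vanishes for $t\le0$, tends to $0$ at $+\infty$, and is positive on $[a,b]$. So $P$ is convex, vanishes for $t\le0$, and equals $t-1$ for large $t$. Its right derivative is thus the c.d.f. of some $\nu\in\M_1$, and $P=P_\nu$. Moreover $|P_\nu-P_\mu|\le\eps$, and for small $\eps$ we have $P_\nu=\tilde P-\eps$ on $[a,b]$. Hence
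\[ \omega_\mu(\eps)\ge\Var(P_\nu-P_\mu)\ge4(n_\eps-1)\eps. \]

\paragraph{Counting the cells.} This count is of the kind used in polygonal approximation \cite{MV75}. Let $r_\eps(x)$ be the length of a cell containing $x$, so that $n_\eps=\int_a^b\dd x/r_\eps(x)$. At almost every $x$ we have $F_\mu'(x)=f(x)$. At such a point, $P_\mu$ has a Taylor expansion of order two, so its gap on a segment of length $r$ containing $x$ is $f(x)r^2/8+o(r^2)$.

If $f(x)>0$ and $r=\lambda\sqrt{\eps/f(x)}$ with $\lambda>4$ fixed, this gap exceeds $2\eps$ for small $\eps$. No cell can then contain such a segment, so $r_\eps(x)<r$. Thus $\liminf\sqrt\eps/r_\eps(x)\ge\sqrt{f(x)}/4$ almost everywhere. Fatou's lemma gives $\liminf4\sqrt\eps\,n_\eps\ge\int_a^b\sqrt f$.
\end{proof}

\begin{proof}[Proof of point 2]
Write $a_k=a_k(\mu)$ and $I_k=(2^k,2^{k+1})$. Since $\int_{I_k}\sqrt f\le\sqrt{a_k}$, the announced limit is finite. Let $T=2^K$ with $K\in\Z$, and let $\nu\in\M_1$ with $\|L_\mu-L_\nu\|_\infty\le\eps$.

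\paragraph{The tail.} The means are equal, so $\int_T^\infty(F_\mu-F_\nu)=P_\nu(T)-P_\mu(T)\le\eps$. If $a_k\le\eps$, then $\int_{I_k}(F_\nu-F_\mu)_+\le\int_{I_k}(1-F_\mu)\le a_k\le\sqrt{\eps a_k}$. If $a_k>\eps$, lemma~\ref{l:local} with $c=0$ and $\rho=\mu$ bounds the same integral by $6\sqrt{\eps a_k}$. From $|y|=y+2(-y)_+$ we obtain
\[ \int_T^\infty|F_\mu-F_\nu|\le\eps+12\sqrt\eps\sum_{k\ge K}\sqrt{a_k}. \]

\paragraph{The bulk.} Cut $(0,T)$ into $2^j$ equal open intervals $I$. Let $f_j$ and $q_j$ be the step functions equal on $I$ to $|I|^{-1}\int_If$ and $|I|^{-1}\mu_{\mathrm s}(I)$. Apply lemma~\ref{l:local} on each $I$, with $c=f_j$ and $\rho=|f-f_j|\Leb+\mu_{\mathrm s}$. We sum, add the tail, and take the supremum over $\nu$. For fixed $j$ and $K$, this gives
\[ \limsup_{\eps\to0}\frac{\omega_\mu(\eps)}{\sqrt\eps}\le\int_0^T\!\sqrt{f_j}+2\Bigl(T\int_0^T|f-f_j|\Bigr)^{1/2}+2\int_0^T\!\sqrt{q_j}+12\sum_{k\ge K}\sqrt{a_k}. \]

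Let $j\to\infty$. Then $f_j\to f$ in $\mathrm L^1(0,T)$, so the first term tends to $\int_0^T\sqrt f$ and the second to $0$. Since $\mu_{\mathrm s}$ is singular, $q_j\to0$ almost everywhere. The functions $\sqrt{q_j}$ are bounded in $\mathrm L^2(0,T)$, hence uniformly integrable, so the third term tends to $0$. Letting $K\to\infty$ and using point~1 ends the proof.
\end{proof}

\paragraph{Examples.} For the exponential distribution of mean $1$, $\omega_\mu(\eps)\sim2\sqrt\eps$. For the lognormal distribution of mean $1$ whose logarithm has variance $\sigma^2$, $\omega_\mu(\eps)\sim(8\pi\sigma^2)^{1/4}\sqrt\eps$.

\begin{counterex}
Point~2 needs a tail hypothesis. Let $\mu$ give mass $c\,2^{-k}k^{-3/2}$ to $2^k$ for $k\ge1$ and the remaining mass to $0$, where $c$ is chosen so that the mean is $1$. The intervals of centre $2^k$ and radius $2^{k-2}$ are disjoint, whence $e_n(\mu)\asymp\sum_{k>n}k^{-3/2}\asymp n^{-1/2}$. By theorem~\ref{t:quant}, $\omega_\mu(\eps)\asymp\eps^{1/3}$, although $f=0$.
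\end{counterex}

\part{Several resources: optimal rates}

\section{The optimal modulus under a tail constraint}\label{s:tails}

Koshevoy and Mosler \cite{KM96,KM98} extended the Lorenz curve to $d$ resources by means of zonoids, and proved qualitative continuity results. For measures carried by a fixed bounded set, an upper bound with exponent $2/(d+3)$ follows from the work of Park, Kim, Kong and Kim on ReLU test functions \cite[theorem~2]{PKKK25}. We treat all integrable tails and prove matching lower bounds.

In this part $d\ge1$ is arbitrary, and
\[ \theta:=\frac2{d+3},\qquad s:=\frac1\theta=\frac{d+3}2. \]
In this section, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

\subsection{Definitions and statement}

\begin{definition}
Let $X\sim\mu$ and $Y\sim\nu$, with $\mu,\nu\in\M^d$. We set
\begin{gather*}
\Delta(\mu,\nu):=\sup_{|u|=1}\|K_{u\cdot X}-K_{u\cdot Y}\|_\infty,\\
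\omega_\mu(\eps):=\sup\{\W(\mu,\nu):\nu\in\M^d,\ m_\nu=m_\mu,\ \Delta(\mu,\nu)\le\eps\}.
\end{gather*}
\end{definition}

On $\M_1$ we have $K_X=L_\mu$ and $K_{-X}(p)=L_\mu(1-p)-1$. So $\Delta(\mu,\nu)=\|L_\mu-L_\nu\|_\infty$, and we recover definition~\ref{d:omega}. In general, lemma~\ref{l:dual} and the symmetry $(u,t)\mapsto(-u,-t)$ give
\begin{equation}\label{e:ridge}
\Delta(\mu,\nu)=\sup_{|u|=1,\ t\in\R}\Bigl|\int(u\cdot x-t)_+\dd(\mu-\nu)(x)\Bigr|\le\W(\mu,\nu).
\end{equation}

\paragraph{Geometric meaning.} The bundles that a share $p$ of the population can own form the convex set $Z_\mu(p)=\{\int x\,w\dd\mu:0\le w\le1,\ \int w\dd\mu=p\}$. These sets are the sections of the \emph{lift zonoid} of $\mu$, called the \emph{Lorenz zonoid} when $m_\mu=(1,\dots,1)$. The minimum of $z\mapsto u\cdot z$ on $Z_\mu(p)$ is $K_{u\cdot X}(p)$. Thus $\Delta(\mu,\nu)$ is the largest Hausdorff distance between $Z_\mu(p)$ and $Z_\nu(p)$ over $p\in[0,1]$.

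\paragraph{Tail functionals.} We set
\[ \kappa_\eps(a):=\min(a,\,a^{1-\theta}\eps^\theta),\qquad B_\mu(\eps):=\sum_{k\in\Z}\kappa_\eps(a_k(\mu)),\qquad\Sigma(\mu):=\sum_{k\in\Z}a_k(\mu)^{1-\theta}. \]
As $\eps$ decreases to $0$, $B_\mu(\eps)$ tends to $0$ and $\eps^{-\theta}B_\mu(\eps)$ increases to $\Sigma(\mu)$. Any finite moment of order greater than $1$ makes $\Sigma(\mu)$ finite. For $\tau\in\M^d$, let $\mathscr C(\tau)$ be the set of $\mu\in\M^d$, of any mean, such that $\mu(|x|>r)\le\tau(|x|>r)$ for all $r>0$.

\begin{theorem}\label{t:tails}~
\begin{enumerate}
\item For all $\mu\in\M^d$ and $\eps>0$, $\omega_\mu(\eps)\le C\,B_\mu(\eps)$.
\item Let $\tau\in\M^d$. There is a single $\mu\in\mathscr C(\tau)$ such that, for every $\eps>0$, some $\nu\in\mathscr C(\tau)$ satisfies $m_\nu=m_\mu$, $\Delta(\mu,\nu)\le\eps$ and $\W(\mu,\nu)\ge c\,B_\tau(\eps)$.
\end{enumerate}
In particular, $c\,B_\tau(\eps)\le\sup_{\mu\in\mathscr C(\tau)}\omega_\mu(\eps)\le C\,B_\tau(\eps)$.
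\end{theorem}

Dividing by $\eps^\theta$, we get at once:

\begin{corollary}
Let $\tau\in\M^d$. If $\Sigma(\tau)<\infty$, then $\omega_\mu(\eps)\le C\,\Sigma(\tau)\,\eps^\theta$ for all $\mu\in\mathscr C(\tau)$. Otherwise, some $\mu\in\mathscr C(\tau)$ satisfies $\eps^{-\theta}\omega_\mu(\eps)\to\infty$ as $\eps\to0$.
\end{corollary}

\subsection{Proof of the upper bound}

Let $H^s$ be the $\mathrm L^2$ Sobolev space on $\R^d$. The next lemma adapts the embedding of Mao, Siegel and Xu \cite[theorem~1]{MSX24}, and its proof, to measures of unbounded support.

\begin{lemma}\label{l:sobolev}
Let $\mu,\nu\in\M^d$, and let $\varphi$ be smooth and supported in $\{|x|\le4\}$. Then
\[ \Bigl|\int\varphi\dd(\mu-\nu)\Bigr|\le C\,\Delta(\mu,\nu)\,\|\varphi\|_{H^s}. \]
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates (with the counting measure on $\Sph$ if $d=1$) gives
\[ \varphi(x)=\frac1{2(2\pi)^d}\int_{\Sph}\varphi_u(u\cdot x)\dd u,\qquad\varphi_u(t):=\int_\R|\xi|^{d-1}\hat\varphi(\xi u)e^{i\xi t}\dd\xi. \]
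Let $\Lambda_u(\xi)=|\xi|^{d+1}\hat\varphi(\xi u)$. By Cauchy--Schwarz and Plancherel,
\begin{align*}
\|\varphi_u''\|_1^2&\le C\int_\R(1+t^2)|\varphi_u''(t)|^2\dd t\le C\int_\R\bigl(|\Lambda_u|^2+|\Lambda_u'|^2\bigr)\\
&\le C\int_\R(1+|\xi|)^{d+3}\bigl(|\hat\varphi|^2+|\nabla\hat\varphi|^2\bigr)(\xi u)\,|\xi|^{d-1}\dd\xi.
\end{align*}
The integral over $u$ of the last expression is at most $C(\|\varphi\|_{H^s}^2+\sum_j\|x_j\varphi\|_{H^s}^2)$. On the support of $\varphi$, $x_j$ agrees with a fixed smooth compactly supported function, and multiplication by such a function is bounded on $H^s$. Hence $\int_{\Sph}\|\varphi_u''\|_1\dd u\le C\|\varphi\|_{H^s}$.

By the Riemann--Lebesgue lemma, $\varphi_u'$ vanishes at infinity. So
\[ \varphi_u(y)-\varphi_u(0)=\int_\R\varphi_u''(t)\bigl[(y-t)_+-(-t)_+\bigr]\dd t. \]
The bracket is bounded by $|y|$, so Fubini's theorem applies when we put $y=u\cdot x$ and integrate against $\mu-\nu$. This measure has total mass $0$, and \eqref{e:ridge} gives $|\int\varphi_u(u\cdot x)\dd(\mu-\nu)|\le\Delta(\mu,\nu)\|\varphi_u''\|_1$. We conclude by integrating over $u$.
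\end{proof}

We now smooth Lipschitz functions \emph{from below}. The smoothing error is then charged to $\mu$ alone, which is why no hypothesis on the tail of $\nu$ is needed.

\begin{lemma}\label{l:shell}
Let $\chi\ge0$ be smooth and supported in $\{|x|\le4\}$. There is a constant $C_\chi$ such that, for all $\mu,\nu\in\M^d$, all $h\in(0,1]$ and all $1$-Lipschitz $\psi:\R^d\to\R$ with $\psi(0)=0$,
\[ \int\chi\psi\dd(\mu-\nu)\le2h\int\chi\dd\mu+C\,\Delta(\mu,\nu)\,h^{1-s}\bigl(\|\chi\|_2+C_\chi h\bigr). \]
\end{lemma}

\begin{proof}
Fix a smooth probability density $\eta$ supported in the unit ball. Let $\eta_h=h^{-d}\eta(\cdot/h)$ and $\psi_h=\psi*\eta_h-h$. Then $\psi-2h\le\psi_h\le\psi$, so
\[ \int\chi\psi\dd(\mu-\nu)\le2h\int\chi\dd\mu+\int\chi\psi_h\dd(\mu-\nu). \]
On the support of $\chi$ we have $|\psi_h|\le6$, and the derivatives of $\psi_h$ of order $j\ge1$ are $O(h^{1-j})$, uniformly in $\psi$. Take $j\in\{\lfloor s\rfloor,\lceil s\rceil\}$, so that $j\ge2$. In Leibniz's formula, the terms with fewer than $j$ derivatives on $\psi_h$ are $O(h^{2-j})$. Hence
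\[ \|\chi\psi_h\|_{H^j}\le Ch^{1-j}(\|\chi\|_2+C_\chi h). \]
As $s$ is the average of these two values of $j$, Cauchy--Schwarz gives the same bound with $s$ in place of $j$. Now apply lemma~\ref{l:sobolev}.
\end{proof}

\begin{proof}[Proof of point 1 of theorem~\ref{t:tails}]
Let $\Psi$ be the set of $1$-Lipschitz functions on $\R^d$ that vanish at $0$ and are nonnegative on $\R_+^d$. If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $(\varphi+x_1+\dots+x_d)/(1+\sqrt d)\in\Psi$. The linear term integrates to $0$ against $\mu-\nu$ when the means agree.

Fix a smooth $\chi:\R^d\to[0,1]$, supported in $\{1<|x|<4\}$, with $\sum_k\chi(2^{-k}x)=1$ for $x\ne0$. Then
\begin{equation}\label{e:Sk}
\omega_\mu(\eps)\le(1+\sqrt d)\sum_{k\in\Z}S_k(\eps),\qquad S_k(\eps):=\sup\int\chi(2^{-k}x)\psi(x)\dd(\mu-\nu)(x),
\end{equation}
where the supremum is over $\psi\in\Psi$ and $\nu\in\M^d$ with $\Delta(\mu,\nu)\le\eps$.

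Write $a_k=a_k(\mu)$. The integrand is nonnegative on $\R_+^d$, so dropping $\nu$ gives $0\le S_k(\eps)\le4a_k$. Next, let $\mu_k,\nu_k$ be the images of $\mu,\nu$ under $x\mapsto2^{-k}x$, so that $\Delta(\mu_k,\nu_k)\le2^{-k}\eps$. Apply lemma~\ref{l:shell} to these measures and to $2^{-k}\psi(2^k\,\cdot)$, then multiply by $2^k$. We get
\[ S_k(\eps)\le2ha_k+C\eps h^{1-s}\qquad(0<h\le1). \]
When $a_k\ge\eps$, the choice $h=(\eps/a_k)^\theta$ gives $S_k(\eps)\le Ca_k^{1-\theta}\eps^\theta$. Thus in all cases
\begin{equation}\label{e:Skbound}
S_k(\eps)\le C\,\kappa_\eps(a_k),
\end{equation}
and we sum over $k$.
\end{proof}

\subsection{Proof of the lower bound}

We perturb a measure by oscillations whose fronts are curved, so that every projection nearly cancels them. Zighem \cite[section~4.1]{Zig26} uses this principle on a ball, for max-sliced distances. Here we must add one oscillation per dyadic shell without adding up their errors. The factor $|t|$ in the next lemma makes this possible.

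Fix a probability measure $\varsigma$ on $\Sph$ with a smooth density, supported in $(0,\infty)^d$ (for $d=1$, take $\varsigma=\delta_1$). The sphere has nonzero curvature, so by \cite[chapter~VIII, \S3, theorem~1]{Ste93},
\begin{equation}\label{e:decay}
|\hat\varsigma(\xi)|\le C(1+|\xi|)^{-(d-1)/2}\qquad(\xi\in\R^d).
\end{equation}
Let $\mu_*$ be the image of $\Leb_{(1,2)}\otimes\varsigma$ under $(r,v)\mapsto rv$.

\begin{lemma}\label{l:wave}
For each $\lambda\ge1$, there is a signed measure $\sigma_\lambda$ with $|\sigma_\lambda|\le\mu_*$ that annihilates affine functions and satisfies, for all $|u|=1$ and $t\in\R$,
\[ \Bigl|\int(u\cdot x-t)_+\dd\sigma_\lambda\Bigr|\le C\lambda^{-s}\,|t|\,\1_{|t|\le2},\qquad\int_1^2\bigl|\sigma_\lambda(|x|\le r)\bigr|\dd r\ge\frac c\lambda. \]
\end{lemma}

\begin{proof}
Fix a nonzero smooth function $b\ge0$ with compact support in $(\frac12,1)$. Let $G(y)=b(y)\cos(\lambda y)$ and $g(r)=rG(1/r)$. Then $g$ has compact support in $(1,2)$, and $|g''|\le C\lambda^2$. Let $\sigma_\lambda$ be the image of $c_0\lambda^{-2}g''(r)\dd r\otimes\varsigma$ under $(r,v)\mapsto rv$. For a small constant $c_0>0$, we have $|\sigma_\lambda|\le\mu_*$. Affine functions are annihilated, because $\int g''=\int rg''=0$.

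\paragraph{First estimate.} For $y\in\R$ and $t\ne0$, two integrations by parts give
\[ \int_1^2(ry-t)_+\,g''(r)\dd r=|t|\,G(y/t). \]
Indeed, both sides equal $|y|\,g(t/y)$ if $y\ne0$ and $t/y\in(1,2)$, and both vanish otherwise. For $t=0$, the left-hand side vanishes. So for $t\ne0$,
\[ \int(u\cdot x-t)_+\dd\sigma_\lambda=c_0\lambda^{-2}|t|\int G(u\cdot v/t)\dd\varsigma(v). \]
The last integral is zero if $|t|\ge2$. If $0<|t|<2$, Fourier inversion and \eqref{e:decay} bound its absolute value by
\[ \int_\R|\hat G(\xi)|\,|\hat\varsigma(\xi u/t)|\dd\xi\le C\int_\R\frac{|\hat b(\xi-\lambda)|+|\hat b(\xi+\lambda)|}{(1+|\xi|)^{(d-1)/2}}\dd\xi\le C\lambda^{-(d-1)/2}, \]
since $\hat b$ decays rapidly. It remains to note that $2+\frac{d-1}2=s$.

\paragraph{Second estimate.} We have $\sigma_\lambda(|x|\le r)=c_0\lambda^{-2}g'(r)$. The quantity $\lambda^{-1}\int|g'|$ is positive and continuous in $\lambda\ge1$. As $\lambda\to\infty$, it tends to $\frac2\pi\int_1^2b(1/r)\dd r/r>0$. It is therefore bounded below.
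\end{proof}

\begin{proof}[Proof of point 2 of theorem~\ref{t:tails}]
Let $p_k=\tau(2^k<|x|\le2^{k+1})$, $b_k=2^kp_k$ and $\lambda_k=\max(1,(b_k/\eps)^\theta)$. Let $D_k$ denote the pushforward by $x\mapsto2^{k-1}x$. For a constant $\gamma\in(0,1]$ to be chosen, set
\[ \mu:=\tau(\{0\})\,\delta_0+\sum_kp_kD_k\mu_*,\qquad\nu:=\mu+\gamma\sum_kp_kD_k\sigma_{\lambda_k}. \]
These are probability measures with the same mean. They belong to $\M^d$, since $0<\sum_kb_k<\infty$. Both give mass $p_k$ to the shell $\{2^{k-1}<|x|<2^k\}$, so both lie in $\mathscr C(\tau)$. The measure $\mu$ does not depend on $\eps$.

We have $p_k\lambda_k^{-s}\le2^{-k}\eps$. By lemma~\ref{l:wave} and scaling,
\[ \Bigl|\int(u\cdot x-t)_+\dd(\nu-\mu)\Bigr|\le C\gamma\eps\sum_{k:\,2^k\ge|t|}2^{-k}|t|\le2C\gamma\eps. \]
We fix $\gamma$ so that this is at most $\eps$. Then $\Delta(\mu,\nu)\le\eps$.

The map $x\mapsto|x|$ is $1$-Lipschitz, and the perturbations have zero mass and lie in disjoint shells. Hence
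\[ \W(\mu,\nu)\ge\int_0^\infty\bigl|(\nu-\mu)(|x|\le r)\bigr|\dd r\ge c\sum_k\frac{b_k}{\lambda_k}=c\sum_k\kappa_\eps(b_k). \]

Finally, $a_k(\tau)=\sum_{j\ge0}2^{-j}b_{k+j}$. The function $\kappa_\eps$ is continuous, concave and zero at $0$, hence countably subadditive. It also satisfies $\kappa_\eps(qa)\le q^{1-\theta}\kappa_\eps(a)$ for $q\in[0,1]$. Therefore
\[ B_\tau(\eps)\le\sum_{j\ge0}2^{-j(1-\theta)}\sum_k\kappa_\eps(b_k)\le C\,\W(\mu,\nu).\qedhere \]
\end{proof}

\section{Which distributions reach the exponent $2/(d+3)$?}\label{s:singular}

The lower bound above uses a specially built measure. We now show that the exponent $\theta$ cannot be improved at any distribution with an absolutely continuous part, however rough its density.

\begin{theorem}\label{t:singular}
Let $\mu\in\M^d$.
\begin{enumerate}
\item If $\mu$ is not singular with respect to $\Leb$, then $\liminf_{\eps\to0}\eps^{-\theta}\omega_\mu(\eps)>0$.
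\item If $\mu$ is singular and $\Sigma(\mu)<\infty$, then $\eps^{-\theta}\omega_\mu(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
Thus, when $\Sigma(\mu)<\infty$, we have $\omega_\mu(\eps)\asymp\eps^{2/(d+3)}$ near $0$ if and only if $\mu$ is not singular.
\end{theorem}

\subsection{Nonsingular measures}

We balance many small local perturbations against each other, as in the optimal approximation of zonoids \cite{Mat96,Sie23}. Their coefficients come from a Gaussian volume argument in the manner of Gluskin and Giannopoulos (see \cite{Gia97}). We use \v{S}id\'ak's inequality \cite{Sid67}: for centred jointly Gaussian variables $\xi_i$ and numbers $t_i\ge0$,
\[ \prob(\forall i,\ |\xi_i|\le t_i)\ge\prod_i\prob(|\xi_i|\le t_i). \]
It extends to countable families by monotone limits.

\begin{proof}[Proof of point 1]
Here the constants may depend on $\mu$, but not on the small parameter $h$. Fix a bounded Borel set $A\subset\R_+^d$ with $\Leb(A)>0$, and $c_0>0$ such that $\mu\ge c_0\1_A\Leb$.

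\paragraph{Local perturbations.} Let $\psi$ be the distance to the complement of $[0,1]^d$. For a Borel set $U\subset[0,1]^d$, let $w_U$ be the component of $\psi$ orthogonal to the affine functions in $\mathrm L^2(U)$, extended by $0$ outside $U$. As $\Leb(U)\to1$, the Gram matrix of $1,x_1,\dots,x_d,\psi$ on $U$ tends to their Gram matrix on the cube, which is invertible. So there is $\delta>0$ such that $\Leb(U)\ge1-\delta$ implies
\[ \|w_U\|_\infty\le C,\qquad\int\psi\,w_U=\int w_U^2\ge c. \]

Let $q_1,\dots,q_N$ be the cubes of the grid $h\Z^d$ in which $A$ has relative measure at least $1-\delta$. By Lebesgue's density theorem, $N\ge ch^{-d}$ for small $h$. These cubes lie in a fixed ball $\{|x|\le R\}$. Let $\psi_i$ be the distance to the complement of $q_i$. Rescaling the functions $w_U$ and multiplying them by a small constant, we obtain functions $w_i$, orthogonal to the affine functions, with
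\[ |w_i|\le c_0\1_{A\cap q_i},\qquad\int\psi_iw_i\ge ch^{d+1}. \]
For $y\in[-1,1]^N$, the measure $\nu_y=\mu+\sum_iy_iw_i\Leb$ belongs to $\M^d$ and has mean $m_\mu$. The $1$-Lipschitz function $\sum_i\operatorname{sgn}(y_i)\psi_i$ shows that
\begin{equation}\label{e:Wy}
\W(\mu,\nu_y)\ge ch^{d+1}\|y\|_1.
\end{equation}

\paragraph{Constraints on the coefficients.} For $z=(u,t)$, define $v(z)\in\R^N$ by $v_i(z)=\int(u\cdot x-t)_+w_i(x)\dd x$. This coordinate vanishes unless the hyperplane $u\cdot x=t$ meets $q_i$. In particular, with $\mathscr Z=\Sph\times[-R,R]$,
\[ \Delta(\mu,\nu_y)=\sup_{z\in\mathscr Z}|y\cdot v(z)|. \]
A hyperplane meets at most $Ch^{1-d}$ of the cubes. Moreover $|v_i(z)|\le Ch^{d+1}$ and $|v_i(z)-v_i(z')|\le Ch^d|z-z'|$. Hence
\[ |v(z)|\le Ch^s,\qquad|v(z)-v(z')|\le Ch^{s-1}|z-z'|. \]

For $j\ge0$, choose a $2^{-j}h$-net $\mathscr Z_j$ of $\mathscr Z$. As $\mathscr Z$ has dimension $d$ and $h^{-d}\le CN$, we can do so with at most $C2^{jd}N$ points. Let $V_0=\{v(z):z\in\mathscr Z_0\}$. For $j\ge1$, let $V_j=\{v(z)-v(z^-):z\in\mathscr Z_j\}$, where $z^-$ is a point of $\mathscr Z_{j-1}$ nearest to $z$. The vectors of $V_j$ have norm at most $C2^{-j}h^s$. Set
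\[ \mathscr K:=\bigl\{y\in[-1,1]^N:\ |y\cdot v|\le2^{j/2}|v|\ \text{ for all }j\ge0,\ v\in V_j\bigr\}. \]
If $z\in\mathscr Z_J$, then $v(z)$ is the sum of one vector from each of $V_0,\dots,V_J$. So for $y\in\mathscr K$, we have $|y\cdot v(z)|\le Ch^s\sum_j2^{-j/2}$. By density, $\Delta(\mu,\nu_y)\le Ch^s$ for all $y\in\mathscr K$.

\paragraph{The set $\mathscr K$ is large.} Let $Y$ be a standard Gaussian vector in $\R^N$. Its density is at most $1$, and $\prob(|Y_1|>t)\le e^{-t^2/2}$. By \v{S}id\'ak's inequality,
\[ \Leb(\mathscr K)\ge\prob(Y\in\mathscr K)\ge\prob(|Y_1|\le1)^N\prod_{j\ge0}\bigl(1-e^{-2^{j-1}}\bigr)^{C2^{jd}N}\ge e^{-C'N}. \]
The set $\{\|y\|_1\le\alpha N\}$ has volume $(2\alpha N)^N/N!\le(2e\alpha)^N$. For a small constant $\alpha>0$, it cannot contain $\mathscr K$. So some $y\in\mathscr K$ has $\|y\|_1>\alpha N$, and \eqref{e:Wy} gives $\W(\mu,\nu_y)\ge ch$.

We have shown that $\omega_\mu(Ch^s)\ge ch$ for all small $h$, which is point~1.
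\end{proof}

\subsection{Singular measures}

\begin{proof}[Proof of point 2]
By \eqref{e:Sk}, \eqref{e:Skbound} and dominated convergence, it suffices to prove that $\eps^{-\theta}S_k(\eps)\to0$ for each fixed $k$.

Let $\delta>0$. The rescaled measure $\mu_k$ is singular, so it gives mass at least $1-\delta$ to some compact $\Leb$-null set. Choose a smooth $\zeta:\R^d\to[0,1]$, equal to $1$ on that set, with $\|\zeta\|_2\le\delta$. Split $\chi=\chi_1+\chi_2$, where $\chi_1=\chi\zeta$. Then $\|\chi_1\|_2\le\delta$ and $\int\chi_2\dd\mu_k\le\delta$.

Apply lemma~\ref{l:shell} to each $\chi_i$, rescaled as before, with $h=\lambda_i\eps^\theta$ and $\lambda_i>0$ fixed. We get
\[ \limsup_{\eps\to0}\eps^{-\theta}S_k(\eps)\le\sum_{i=1}^2\Bigl(2^{k+1}\lambda_i\int\chi_i\dd\mu_k+C\lambda_i^{1-s}\|\chi_i\|_2\Bigr), \]
where $C$ depends only on $d$. With $\lambda_1=\delta^\theta$ and $\lambda_2=\delta^{-\theta}$, the right-hand side is $O(\delta^\theta+\delta^{1-\theta})$. Let $\delta\to0$.
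\end{proof}

\paragraph{Open question.} For $d=1$ and $\Sigma(\mu)<\infty$, theorem~\ref{t:sqrt} identifies the limit of $\eps^{-\theta}\omega_\mu(\eps)$. For $d\ge2$, we do not know whether this limit exists at nonsingular measures, and we have no analogue of theorem~\ref{t:quant}.

\section{Weaker assumptions: logarithmic moments}\label{s:log}

A moment of any order greater than $1$ already gives the full exponent $\theta$. The rate only deteriorates on a logarithmic scale. For $\beta>0$, let
\[ M_\beta(\mu):=\int|x|\log^\beta(e+|x|)\dd\mu(x),\qquad\beta_*:=\frac\theta{1-\theta}=\frac2{d+1}, \]
and let $\mathbf e=(1,\dots,1)$.

\begin{theorem}\label{t:log}
Let $\beta>0$ and $A>M_\beta(\delta_{\mathbf e})$. As $\eps\to0$, with constants depending only on $d$, $\beta$ and $A$,
\[ \sup\{\omega_\mu(\eps):\mu\in\M^d,\ m_\mu=\mathbf e,\ M_\beta(\mu)\le A\}\asymp
\begin{cases}
\eps^{2/(d+3)}&\text{if }\beta>\beta_*,\\
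\bigl(\eps\log\frac1\eps\bigr)^{2/(d+3)}&\text{if }\beta=\beta_*,\\
\eps^{\beta/(1+\beta)}&\text{if }\beta<\beta_*.
\end{cases} \]
The lower bounds remain valid if both of the compared measures must satisfy $M_\beta\le A$.
\end{theorem}

\begin{proof} Both directions rest on theorem~\ref{t:tails}.

\paragraph{Upper bounds.} We have $a_k(\mu)\le2^k$, and Fubini's theorem gives $\sum_{k\ge1}k^\beta a_k(\mu)\le CM_\beta(\mu)$. Split $B_\mu(\eps)$ into the ranges $k\le0$, $1\le k\le N$ and $k>N$, and use H\"older's inequality in the middle one. This gives
\[ B_\mu(\eps)\le C\eps^\theta\Bigl(\sum_{k=1}^Nk^{-\beta/\beta_*}\Bigr)^\theta+CN^{-\beta}. \]
Let $N\to\infty$ if $\beta>\beta_*$, and take $N=\lceil\eps^{-1/(1+\beta)}\rceil$ otherwise.

\paragraph{Lower bounds.} Given $b_1,\dots,b_N\in[\eps,1]$, let $\tau$ give mass $2^{-k}b_k$ to the point $2^{k+1}\mathbf e/\sqrt d$ for $1\le k\le N$, and the remaining mass to $0$. Then $a_k(\tau)\ge b_k$, so $B_\tau(\eps)\ge\eps^\theta\sum_kb_k^{1-\theta}$. Every member of $\mathscr C(\tau)$ satisfies $M_\beta\le C\sum_kk^\beta b_k$. For small $\eps$, we choose:
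\begin{itemize}
\item if $\beta>\beta_*$: $N=1$ and $b_1=1$;
\item if $\beta<\beta_*$: $N=\lfloor\eps^{-1/(1+\beta)}\rfloor$ and $b_k=\eps$;
\item if $\beta=\beta_*$: $N=\lfloor\eps^{-1/3}\rfloor$ and $b_k=k^{-1-\beta}/\log N$. Here $b_k\ge\eps$ because $\beta_*\le1$, and $\sum_kb_k^{1-\theta}\ge(\log N)^\theta$ because $(1+\beta_*)(1-\theta)=1$.
\end{itemize}
In each case $\sum_kk^\beta b_k\le2$, and $B_\tau(\eps)$ is at least a constant times the announced rate. Theorem~\ref{t:tails} provides $\mu,\nu$ with a common mean $m$, such that $\Delta(\mu,\nu)\le\eps$, $\W(\mu,\nu)\ge cB_\tau(\eps)$ and $M_\beta(\mu),M_\beta(\nu)\le C$. In particular $|m|\le C$.

\paragraph{Normalization.} For small $q>0$, let $z=(\mathbf e-qm)/(1-q)\in\R_+^d$ and
\begin{equation}\label{e:mix}
\mu'=q\mu+(1-q)\delta_z,\qquad\nu'=q\nu+(1-q)\delta_z.
\end{equation}
Both measures have mean $\mathbf e$. As $q\to0$, their moments $M_\beta$ tend to $M_\beta(\delta_{\mathbf e})<A$, uniformly in $\eps$. We can thus fix $q$, independently of $\eps$, so that both moments are at most $A$. Since $\mu'-\nu'=q(\mu-\nu)$, both $\Delta$ and $\W$ are multiplied by $q$.
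\end{proof}

For one resource, the critical moment is a standard measure of inequality: the Theil index $T(\mu)=\int x\log x\dd\mu(x)$ of $\mu\in\M_1$.

\begin{application}[bounded Theil index]
For every $A>0$, as $\eps\to0$,
\[ \sup\{\omega_\mu(\eps):\mu\in\M_1,\ T(\mu)\le A\}\asymp\sqrt{\eps\log(1/\eps)}. \]
\end{application}

\begin{proof}
For $d=1$ we have $\beta_*=1$, and $x\log x\le x\log(e+x)\le x\log x+e$. The upper bound follows from theorem~\ref{t:log}. For the lower bound, the measures \eqref{e:mix} have Theil index at most $Cq+(1-q)z\log z$. This tends to $0$ with $q$, uniformly in $\eps$.
\end{proof}

\appendix
\part*{Appendix}

\section{Relation with earlier results}\label{a:earlier}

\paragraph{Qualitative continuity.} The uniform consistency of empirical Lorenz curves goes back to \cite{Gol77}. The homeomorphism that we quantify is the one stated in \cite{Mel24}, and continuity theorems for lift zonoids appear in \cite{KM98}.

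\paragraph{H\"older bounds on compact sets.} The exponents $1/2$ and $2/(d+3)$ are not new as upper bounds for measures of bounded support \cite{CCM10,PKKK25}. H\"older estimates for recovering a measure on the sphere from its zonoid go back to \cite{BL88}. To our knowledge, the following are new: the two-sided formula at every point (theorem~\ref{t:quant}), the exact limit (theorem~\ref{t:sqrt}), the optimal dependence on the tail (theorems~\ref{t:tails} and~\ref{t:log}), and the dichotomy of theorem~\ref{t:singular}. The lower bound in that dichotomy is a counterpart of the approximation rates of \cite{Mat96,Sie23}, with the mean and the support preserved.

\paragraph{Sliced distances.} The max-sliced distance is the supremum of $\W$ over one-dimensional projections. For measures on a ball, it controls $\W$ with exponent $2/(d+2)$ \cite{BG24}, and this exponent is optimal for $d\ge2$ \cite{NS26,Zig26}. That distance dominates $\Delta$, and for $d=1$ it is $\W$ itself. These results therefore address a different inverse problem from the one studied here.

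\end{document}
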